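# A Short Proof of a Corrected Oracle Theorem for Variable Selection with Right Censored Length-biased Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* He, Zhou and Zou (2020) state that, for length-biased data under the accelerated failure time model, the local linear approximation (LLA) algorithm started at the LASSO finds an oracle estimator. We give a short, self-contained proof of a corrected form of their theorem. One elementary inequality handles the LASSO and every LLA step, and one of the three terms in the failure probability disappears. Besides their minimal signal, bounded weight and restricted eigenvalue conditions, the proof assumes that the weighted errors are independent and sub-Gaussian given the covariates and the weights. The theorem as printed is false, and three counterexamples show why its noise condition, its noise scale and its last probability bound must change. For weights that depend on the errors, as Kaplan–Meier weights do, the same proof gives oracle recovery whenever the estimating function at the true parameter is small in Euclidean norm.

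*Key words and phrases:* Accelerated failure time model; Length-biased data; Local linear approximation; Oracle property.

## 1. Introduction

A prevalent cohort enrolls only subjects who are still alive at recruitment, so long survival times are over-represented. Shen, Ning and Qin (2009) removed this bias in the accelerated failure time (AFT) model by weighting the least squares equations. He, Zhou and Zou (2020), hereafter HZZ, penalized a quadratic form in these equations with the SCAD (Fan and Li, 2001) or the MCP (Zhang, 2010), and computed the estimator by the LLA algorithm of Zou and Li (2008). Their Theorem 1 asserts that the algorithm reaches a "working data oracle estimator", selects the true model, and comes close to the true oracle estimator.

The shortest earlier route to such a result that we know is that of Fan, Xue and Zou (2014), whose framework HZZ adopt. It combines a LASSO error bound in the manner of Bickel, Ritov and Tsybakov (2009), a theorem for the first LLA step, and a theorem showing that the oracle is a fixed point. These require three probability estimates, on $2(p+1)$ linear forms in the noise altogether. Zhang (2013) analyzed multi-stage capped-$\ell_1$ regression under sparse eigenvalue conditions by comparing each stage with the oracle estimator. Fan et al. (2018) and Bi, Yang and Pan (2024) treat related schemes under other design conditions.

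The first contribution of this note is a shorter argument. Measured from the oracle estimator, the LASSO and the LLA steps obey the same inequality, with a parameter that equals the LASSO penalty level in one case and zero in the other. The LASSO and the oracle then lie in a common cube, which one LLA step collapses to the oracle. No separate LASSO theory or fixed point theorem is needed, and $p+1$ linear forms suffice. The ingredients are not new: the cone argument is that of Bickel, Ritov and Tsybakov (2009), centering at the oracle is taken from Zhang (2013), and the behavior of the LLA weights on the cube is from Fan, Xue and Zou (2014). The economy comes from how they are combined.

The second contribution is a correction. **The theorem of HZZ cannot be proved verbatim, because it is false as printed.** We make three changes and justify each by a counterexample.

1. The noise condition is imposed conditionally on the weights.
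2. The sub-Gaussian constant is that of the weighted errors.
3. The bound on the distance to the true oracle is replaced.

With the first two changes, the recovery assertion holds with a smaller failure probability than the printed one. We quote HZZ from their accepted manuscript. We have not seen the online supplement containing their proof, so our comparison of proofs is with Fan, Xue and Zou (2014).

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Supplementary Materials at the end of the note.

## 2. Notation and Model

### 2.1 Length-biased data

Let $\tilde T$ be the survival time in the target population, with density $f_U(\cdot|x)$ and mean $\mu(x)$ given covariates $x$. A sampled subject has lived for a time $A$ at recruitment, and has residual lifetime $V$ and censoring time $C$. The time $C$ is independent of $(A,V,X)$ and has survival function $S_C$. We observe $A$, $Y=A+\min(V,C)$, $\Delta=I(V\le C)$, and $X\in\mathbb R^{p+1}$, whose first entry is 1.

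Under stationarity, $(A,Y)$ has subdensity $f_U(y|x)S_C(y-t)/\mu(x)$ at $(t,y)$, $0<t<y$, on the event $\Delta=1$ (Shen, Ning and Qin, 2009). Put $\pi(y)=\int_0^yS_C(t)\,dt$. Integrating out $t$ gives
$$
E\Big[\frac{\Delta f(Y)}{\pi(Y)}\,\Big|\,X=x\Big]=\frac1{\mu(x)}\int_0^\infty f(y)f_U(y|x)\,dy. \tag{2.1}
$$

### 2.2 Accelerated failure time model

The model is $\log\tilde T=X^T\beta^*+\epsilon$, where $\epsilon$ has mean zero given $X$ in the target population. Let $\hat\pi$ be $\pi$ with $S_C$ replaced by its Kaplan–Meier estimator. For a sample of size $n$ with design matrix $\mathbf X$, write
$$
y_i=\log Y_i,\qquad \epsilon_i=y_i-X_i^T\beta^*,\qquad D_i=\Delta_i/\hat\pi(Y_i),\qquad \mathbf D=\operatorname{diag}(D_i).
$$
The working data, and the estimating function at the true parameter, are
$$
\tilde y=\tfrac1n\mathbf X^T\mathbf Dy,\qquad \widetilde{\mathbf X}=\tfrac1n\mathbf X^T\mathbf D\mathbf X,\qquad u=\tilde y-\widetilde{\mathbf X}\beta^*=\frac1n\sum_{i=1}^nX_iD_i\epsilon_i .
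$$

## 3. Methodology

Fix a positive definite matrix $W$ and put $Z=W^{1/2}\widetilde{\mathbf X}$. The working loss is
$$
\ell_n(\beta)=\|W^{1/2}(\tilde y-\widetilde{\mathbf X}\beta)\|_2^2=\|W^{1/2}u-Z(\beta-\beta^*)\|_2^2 .
$$
Every step of the algorithm minimizes a function
$$
F_w(\beta)=\ell_n(\beta)+\sum_jw_j|\beta_j|,
$$
with $w_1=0$ because the intercept is not penalized. The initial estimator $\hat\beta^{\rm lasso}$ uses $w_j=\lambda_{\rm lasso}>0$ for $j\ge2$. An LLA step from a point $b$ uses $w_j=P'_\lambda(|b_j|)$ for $j\ge2$, where $P_\lambda$ is the penalty. The estimator $\hat\beta$ is the result of two LLA steps from $\hat\beta^{\rm lasso}$. Any minimizer may be chosen at each step.

## 4. Theoretical properties

Let $\mathcal A$ be the support of $\beta^*$ and $s=|\mathcal A|$. We take $1\in\mathcal A$, as is implicit in HZZ, since an unpenalized coordinate is not shrunk to zero. The conditions are as follows.

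**(A)** $\min_{j\in\mathcal A}|\beta_j^*|>(a+1)\lambda$.

**(B)** Given $(\mathbf X,\mathbf D)$, the weighted errors $D_i\epsilon_i$ are independent and sub-Gaussian($\nu$), that is, $E[e^{tD_i\epsilon_i}\mid\mathbf X,\mathbf D]\le e^{\nu^2t^2/2}$ for all real $t$.

**(C)** $0<m\le D_i\le M$ whenever $\Delta_i=1$.

**(D)** $\kappa=\min\{\|Zh\|_2^2/\|h\|_2^2:\ h\ne0,\ \|h_{\mathcal A^c}\|_1\le3\|h_{\mathcal A}\|_1\}>0$.

**(E)** For positive constants $a_1$ and $a_2<a$, we have $P'_\lambda\ge0$ everywhere, $P'_\lambda\ge a_1\lambda$ on $[0,a_2\lambda]$, and $P'_\lambda=0$ on $[a\lambda,\infty)$. Put $a_0=\min\{1,a_2\}$.

Conditions (A), (C) and (D) are those of HZZ, with (C) applied to the weights actually used. Condition (E) is part of theirs, and holds for the SCAD and the MCP with $a_0=1$.

In place of (B), HZZ assume that the $\epsilon_i$ are i.i.d. sub-Gaussian($\sigma$). If this holds with $\mathbf X$ and $\mathbf D$ held fixed, then (B) holds with $\nu=M\sigma$. It holds with $\nu=\sigma$ if also $M\le1$, or if their assumption is read as one on the weighted errors.

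The working data oracle $\tilde\beta$ minimizes $\ell_n$ over vectors supported on $\mathcal A$. The true oracle $\hat\beta^{\rm or}$ vanishes off $\mathcal A$, and $\hat\beta^{\rm or}_{\mathcal A}=(\mathbf X_{\mathcal A}^T\mathbf D\mathbf X_{\mathcal A})^{-1}\mathbf X_{\mathcal A}^T\mathbf Dy$.

Let $\mathbf X^o$ consist of the uncensored rows of $\mathbf X$. Let $\phi$ and $\Phi_{\mathcal A}$ be the smallest and largest eigenvalues of $\mathbf X^{oT}_{\mathcal A}\mathbf X^o_{\mathcal A}/n$, and let $\Phi_c$ be the largest eigenvalue of $\mathbf X^{oT}_{\mathcal A^c}\mathbf X^o_{\mathcal A^c}/n$. With $\|\cdot\|$ the operator norm, put
$$
\Phi=\Phi_{\mathcal A}+\Phi_c,\qquad K=\|W\|M\Phi,\qquad \rho=\|W\|\,\|W^{-1}\| .
$$

**Theorem 1.** *Assume (A)–(E) and*
$$
\lambda\ge\frac{3\sqrt s\,\lambda_{\rm lasso}}{a_0\kappa}. \tag{4.1}
$$
*Probabilities are conditional on $(\mathbf X,\mathbf D)$. With probability at least $1-\delta_0-\delta_1$, every LLA iterate started from $\hat\beta^{\rm lasso}$ equals $\tilde\beta$, and $\operatorname{supp}(\hat\beta)=\mathcal A$, where*
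$$
\delta_0=2(p+1)\exp\Big(-\frac{n\lambda_{\rm lasso}^2}{18\nu^2K^2\Phi}\Big),\qquad
\delta_1=2(p+1-s)\exp\Big(-\frac{na_1^2\lambda^2}{8\nu^2K^2\Phi_c}\Big).
$$
*In particular, $\Pr(\operatorname{supp}(\hat\beta)=\mathcal A)\to1$ whenever $\delta_0+\delta_1\to0$. For every $\xi>0$ and $\theta\in(0,\frac12)$,*
$$
\Pr\big(\|\hat\beta-\hat\beta^{\rm or}\|_{\max}\le\xi n^{-\theta}\big)\ge1-\delta_0-\delta_1-\delta_3,\qquad
\delta_3=2s\exp\Big(-\frac{n^{1-2\theta}\xi^2m^2\phi^2}{8\nu^2\rho\,\Phi}\Big).
$$

**Remark 1.** HZZ state the two assertions with failure probabilities $\delta_0'+\delta_1'+\delta_2'$ and $\delta_0'+\delta_1'+\delta_2'+\delta_3'$. In our notation,
$$
\delta_0'=2(p+1)\exp\Big(-\frac{n\lambda_{\rm lasso}^2}{32\sigma^2K^2\Phi}\Big),\qquad
\delta_1'=2(p+1-s)\exp\Big(-\frac{na_1^2\lambda^2}{8\sigma^2K^2\Phi_c}\Big),
$$
$$
\delta_2'=2s\exp\Big(-\frac{nm^4\phi^4(\min_{j\in\mathcal A}|\beta^*_j|-a\lambda)^2}{2\sigma^2M^2\Phi_{\mathcal A}\Phi^2\rho^2}\Big),
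$$
$$
\delta_3'\le2s\exp\Big(-\frac{n^{1-2\theta}\xi^2}{16\sigma^2\Phi_{\mathcal A}}\Big[m^2\phi^2+\frac{M^4\phi^4}{m^2\Phi^2\rho^2}\Big]\Big).
$$
When $\nu=\sigma$, we have $\delta_0\le\delta_0'$ and $\delta_1=\delta_1'$. Theorem 1 then contains their recovery assertion, without the term $\delta_2'$.

The bound for $\delta_3'$ is false (Example 3). Our $\delta_3$ is at least as good as its natural repair, in which $M^4/m^2$ becomes $m^4/M^2$, as in $\delta_2'$, and the sum in brackets becomes twice its smaller term. Indeed, the ratio of our exponent to the repaired one is $(M/m)^2\rho\,\Phi\Phi_{\mathcal A}/\phi^2\ge1$.

**Remark 2.** For the SCAD and the MCP, an LLA step from zero is the LASSO with $\lambda_{\rm lasso}=\lambda$. Theorem 1 therefore also covers initialization at zero, with one more step, when $\kappa\ge3\sqrt s$.

Condition (B) is an idealization. The Kaplan–Meier weight $D_i$ depends on $Y_i$, hence on $\epsilon_i$, so (B) generally fails for the actual data. The next result does not use it.

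**Theorem 2.** *(i) For every sample satisfying (A), (C)–(E), (4.1) and*
$$
K\|u\|_2<\min\{\lambda_{\rm lasso}/3,\ a_1\lambda/2\},
$$
*all LLA iterates equal $\tilde\beta$, $\operatorname{supp}(\hat\beta)=\mathcal A$, and $\|\hat\beta-\hat\beta^{\rm or}\|_2\le2\sqrt\rho\,\|u\|_2/(m\phi)$.*

*(ii) Let the data be i.i.d. from the model of Section 2. Suppose that the entries of $X$, the weight $\Delta/\pi(Y)$, and the population variance of $\epsilon$ given $X$ are bounded by constants free of $n$ and $p$. Then*
$$
\|u\|_2=O_p\big(\sqrt{(p+1)/n}+\sqrt\Phi\,R_n\big),\qquad R_n=\max_{i:\Delta_i=1}\big|\pi(Y_i)/\hat\pi(Y_i)-1\big| .
$$

**Remark 3.** In the setting of (ii), suppose that (A), (C)–(E) and (4.1) hold with probability tending to one. Suppose also that $K,\Phi,\rho$ and $1/(m\phi)$ are bounded, and that $R_n=O_p(n^{-1/2})$; without censoring, $R_n=0$. If $\min\{\lambda_{\rm lasso},\lambda\}\sqrt{n/(p+1)}\to\infty$, then selection is consistent. If in addition $p=o(n^{1-2\theta})$, then $\|\hat\beta-\hat\beta^{\rm or}\|_{\max}=o_p(n^{-\theta})$.

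## 5. Counterexamples

Each example uses the SCAD or the MCP, has $\mathcal A=\{1\}$, and has $\mathbf X^o=\mathbf X$ with $\mathbf X^T\mathbf X=nI$. Hence $\phi=\Phi_{\mathcal A}=\Phi_c=1$. The design is held fixed, as the printed bounds are functions of it.

**Example 1 (dependence between weights and errors cannot be ignored).** Let $n=p+1$ be a power of two, and let $\mathbf X$ be a Hadamard matrix whose first column consists of ones. Take $W=I$, $\beta^*=(1,0,\dots,0)^T$, and no censoring. Let the population error be uniform on $[-1,1]$, so that $\sigma=1$. The sampled errors are then i.i.d. with density proportional to $e^x$ on $[-1,1]$.

Here $D_i=1/Y_i=e^{-1-\epsilon_i}$, and we may take $m=1/8$ and $M=2$. Since $\mathbf X\mathbf X^T=nI$,
$$
\ell_n(\beta)=\frac1n\sum_iD_i^2(y_i-X_i^T\beta)^2 ,
$$
so $\kappa\ge m^2$. Fix $\lambda<1/(a+1)$ and $\lambda_{\rm lasso}=m^2\lambda/3$. Then (A) and (4.1) hold, and all four $\delta_k'$ tend to zero for fixed $\xi$ and $\theta$. The printed theorem would give $\tilde\beta_1-\hat\beta_1^{\rm or}\to0$ in probability.

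But $\hat\beta_1^{\rm or}$ averages the $y_i$ with weights $D_i$, while $\tilde\beta_1$ averages them with weights $D_i^2$. Put $\psi(t)=E[\epsilon_1e^{-t\epsilon_1}]/E[e^{-t\epsilon_1}]$. By the law of large numbers,
$$
\tilde\beta_1-\hat\beta_1^{\rm or}\to\psi(2)-\psi(1)=-\frac2{e^2-1}\ne0 .
$$
No change of numerical constants removes this contradiction. It persists if the sampled errors themselves are taken to be uniform, because $-\psi'$ is a positive variance. This is the familiar bias of moment estimators with many moment conditions; see Han and Phillips (2006).

The other two examples hold the weights fixed. Let $p=1$ and let $n$ be even. The second column of $\mathbf X$ is $x=(1,-1,\dots,1,-1)^T$, and the errors are i.i.d. $N(0,1)$. Let $\mathbf D=cI$, $m=c/2$ and $M=2c$, so that $\widetilde{\mathbf X}=cI$.

**Example 2 ($\nu=M\sigma$ cannot be replaced by $\sigma$).** Take $W=c^{-2}I$, so that $Z=I$ and $\kappa=1$. Let $\lambda_{\rm lasso}=1$, $\lambda=3$ and $\beta_1^*>3(a+1)$. Since $P'_\lambda\le\lambda$, an LLA step can return $\tilde\beta$ only if
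$$
|\partial_2\ell_n(\tilde\beta)|=2|x^T\epsilon|/n\le3 .
$$
For fixed $n$, this fails with a positive probability that does not depend on $c$. Yet the exponents of $\delta_0',\delta_1',\delta_2'$ are proportional to $c^2$, so all three tend to zero as $c\to\infty$.

**Example 3 (the bound for $\delta_3'$ fails).** Take $c=1$, $\beta_1^*=1$, $\lambda<1/(a+1)$, $\lambda_{\rm lasso}=\kappa\lambda/3$, and
$$
W=\begin{pmatrix}1&\gamma\\ \gamma&1+\gamma^2\end{pmatrix},\qquad\gamma=32 .
$$
Then $\tilde\beta_1=1+u_1+\gamma u_2$ and $\hat\beta_1^{\rm or}=1+u_1$, so their difference is $N(0,\gamma^2/n)$. With $\xi=\gamma n^{\theta-1/2}$, its absolute value exceeds $\xi n^{-\theta}$ with probability above $0.3$.

The first term in the brackets alone gives $\delta_3'\le2e^{-4}<0.04$, even when $\sigma$ is replaced by $M\sigma=2$. Since $\delta_0',\delta_1',\delta_2'\to0$, the printed theorem fails for large $n$.

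## 6. Discussion

The optimization part of the oracle theorem rests on one inequality and holds sample by sample. The statistical difficulty specific to length-biased data is that the weights depend on the errors. Theorem 1 excludes this dependence by assumption, and Theorem 2 allows it at the price of a restriction on the dimension. Example 1 shows that some restriction is necessary for this estimator. We do not claim that the one in Remark 3 is sharp.

## Supplementary Materials

### S1. Proof of Theorem 1

By (D), the smallest singular value of $Z_{\mathcal A}$ is at least $\sqrt\kappa$. Put $Z_{\mathcal A}^+=(Z_{\mathcal A}^TZ_{\mathcal A})^{-1}Z_{\mathcal A}^T$ and $g=-\nabla\ell_n(\tilde\beta)$. The least squares formulas give
$$
\tilde\beta_{\mathcal A}-\beta^*_{\mathcal A}=Z_{\mathcal A}^+W^{1/2}u,\qquad
g=2Z^T(I-Z_{\mathcal A}Z_{\mathcal A}^+)W^{1/2}u,\qquad g_{\mathcal A}=0 . \tag{S.1}
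$$

**Lemma 1.** *Let $\omega\ge0$. Suppose that $0\le w_j\le\omega$ for $j\in\mathcal A$, and $w_j>|g_j|+\omega/3$ for $j\notin\mathcal A$. Then $F_w$ has a minimizer, and every minimizer is within Euclidean distance $\omega\sqrt s/\kappa$ of $\tilde\beta$.*

*Proof.* Suppose $F_w(\tilde\beta+h)\le F_w(\tilde\beta)$. Since $\ell_n(\tilde\beta+h)=\ell_n(\tilde\beta)-g^Th+\|Zh\|_2^2$, $g_{\mathcal A}=0$ and $\tilde\beta_{\mathcal A^c}=0$,
$$
\|Zh\|_2^2+\sum_{j\notin\mathcal A}(w_j-|g_j|)|h_j|\le\omega\|h_{\mathcal A}\|_1 .
$$
Hence $\|h_{\mathcal A^c}\|_1\le3\|h_{\mathcal A}\|_1$; when $\omega=0$ this holds because $h_{\mathcal A^c}=0$. By (D), $\kappa\|h\|_2^2\le\omega\sqrt s\,\|h\|_2$. This proves the distance bound. It also shows that the sublevel set $\{F_w\le F_w(\tilde\beta)\}$ is compact, so a minimizer exists. ∎

**Step 1: recovery.** Let $\mathcal E$ be the event that
$$
|\tilde\beta_j-\beta_j^*|<\tfrac23a_0\lambda\quad(j\in\mathcal A),\qquad
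|g_j|<\min\{\tfrac23\lambda_{\rm lasso},\,a_1\lambda\}\quad(j\notin\mathcal A).
$$
On $\mathcal E$, Lemma 1 with $\omega=\lambda_{\rm lasso}$ and (4.1) give $\|\hat\beta^{\rm lasso}-\tilde\beta\|_2\le a_0\lambda/3$. So both $\hat\beta^{\rm lasso}$ and $\tilde\beta$ lie in the cube
$$
Q=\{b:\|b-\beta^*\|_{\max}\le a_0\lambda\}.
$$
If $b\in Q$, then $|b_j|>a\lambda$ on $\mathcal A$ by (A), and $|b_j|\le a_2\lambda$ off $\mathcal A$. By (E), the LLA weights at $b$ vanish on $\mathcal A$ and are at least $a_1\lambda>|g_j|$ off $\mathcal A$. Lemma 1 with $\omega=0$ shows that the LLA step sends every point of $Q$ to $\tilde\beta$. Thus all iterates equal $\tilde\beta$, and $\operatorname{supp}(\tilde\beta)=\mathcal A$ because $\tilde\beta\in Q$.

**Step 2: the probability of $\mathcal E$.** We have $\|\mathbf X^o\|^2\le\|\mathbf X^o_{\mathcal A}\|^2+\|\mathbf X^o_{\mathcal A^c}\|^2=n\Phi$. For any $v\neq0$ determined by $(\mathbf X,\mathbf D)$, Condition (B) and the Chernoff bound applied to $v^Tu=n^{-1}\sum_{\Delta_i=1}(X_i^Tv)D_i\epsilon_i$ give
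$$
\Pr(|v^Tu|\ge t)\le2\exp\Big(-\frac{nt^2}{2\nu^2\Phi\|v\|_2^2}\Big). \tag{S.2}
$$

By (S.1), the quantity constrained in $\mathcal E$ for index $j$ has the form $|v_j^Tu|$. The columns of $Z$ satisfy
$$
\|Z_j\|_2\le\|W\|^{1/2}M\sqrt{\Phi/n}\;\|\mathbf X^o_j\|_2,
$$
where $\|\mathbf X^o_j\|_2^2\le n\Phi$ for all $j$, and $\|\mathbf X^o_j\|_2^2\le n\Phi_c$ for $j\notin\mathcal A$. In particular, $\kappa\le\|Z_1\|_2^2\le K^2/\|W\|$. Since $I-Z_{\mathcal A}Z_{\mathcal A}^+$ is an orthogonal projection,
$$
\|v_j\|_2\le\sqrt{\|W\|/\kappa}\le K/\kappa\quad(j\in\mathcal A),\qquad
\|v_j\|_2\le2K\sqrt{\Phi_c/\Phi}\le2K\quad(j\notin\mathcal A). \tag{S.3}
$$

By (4.1), $\frac23a_0\lambda\ge2\lambda_{\rm lasso}/\kappa$. Hence the thresholds $\frac23a_0\lambda$ on $\mathcal A$ and $\frac23\lambda_{\rm lasso}$ off $\mathcal A$ are each at least $\|v_j\|_2\,\lambda_{\rm lasso}/(3K)$. By (S.2), these $p+1$ constraints fail with total probability at most $\delta_0$. By (S.2) and (S.3), the constraints $|g_j|<a_1\lambda$ fail with total probability at most $\delta_1$. Thus $\Pr(\mathcal E)\ge1-\delta_0-\delta_1$.

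**Step 3: the true oracle.** The block $G=\mathbf X_{\mathcal A}^T\mathbf D\mathbf X_{\mathcal A}/n$ of $\widetilde{\mathbf X}$ has smallest eigenvalue at least $m\phi$. Here $\phi>0$, since $Z_{\mathcal A}$, and therefore $\mathbf X^o_{\mathcal A}$, has full column rank. The rows of $G$ are among those of $\widetilde{\mathbf X}_{\mathcal A}$, so $\|Z_{\mathcal A}^+\|\le\|W^{-1}\|^{1/2}/(m\phi)$. Therefore the linear map
$$
u\longmapsto\tilde\beta_{\mathcal A}-\hat\beta^{\rm or}_{\mathcal A}=Z_{\mathcal A}^+W^{1/2}u-G^{-1}u_{\mathcal A} \tag{S.4}
$$
has norm at most $(\sqrt\rho+1)/(m\phi)\le2\sqrt\rho/(m\phi)$. Applying (S.2) to its $s$ coordinates with $t=\xi n^{-\theta}$ gives $\delta_3$. Since $\hat\beta=\tilde\beta$ on $\mathcal E$, the theorem follows. ∎

### S2. Proof of Theorem 2

(i) Step 1, the bounds (S.3), and the norm bound for (S.4) do not use (B). By (S.3) and the Cauchy–Schwarz inequality, the assumed bound on $\|u\|_2$ implies $\mathcal E$. The conclusions follow from Step 1 and (S.4).

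(ii) Put $d_i=\Delta_i/\pi(Y_i)$. Let $L$, $B$ and $\sigma^2$ be the bounds on $d_i$, on the absolute values of the covariates, and on the conditional population variance. By (2.1),
$$
\frac1{\mu(X_i)}=E[d_i|X_i]\le L,\qquad E[d_i\epsilon_i|X_i]=0,\qquad
E[d_i^2\epsilon_i^2|X_i]\le\frac{L\sigma^2}{\mu(X_i)}\le L^2\sigma^2 .
$$
So $u^\circ=n^{-1}\sum_iX_id_i\epsilon_i$ is an average of i.i.d. centered vectors, and $E\|u^\circ\|_2^2\le B^2L^2\sigma^2(p+1)/n$. Since $|D_i-d_i|\le R_nd_i$,
$$
\|u-u^\circ\|_2\le\sqrt\Phi\,R_n\Big(\frac1n\sum_id_i^2\epsilon_i^2\Big)^{1/2}.
$$
Markov's inequality, applied to $\|u^\circ\|_2^2$ and to the last average, completes the proof. ∎
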